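# Testing Normal and Elliptical Models against Marginal Transformations under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests that pool information across coordinates can keep their level under arbitrary correlation, but they lose sensitivity when the correlation is strong. We ask whether this loss is necessary. We consider $n$ observations from a $p$-dimensional Gaussian copula model whose margins are normalized by unknown transformations from a smooth, finite-dimensional linear family. Beyond mild conditions on each margin, the unknown correlation matrix need only be nonsingular. We show that the minimax operator norm of the mean squared error matrix for all $p$ transformations is of order $(1+p/n)/n$. Hence, when $p\lesssim n$, normality can be tested in this model at the rates that are optimal for independent coordinates, *whatever the correlation*. When $p=o(n)$, even the constant is preserved: a randomized estimator is close in total variation to $p$ independent normal vectors whose covariances approach the efficiency bounds for independent coordinates. For elliptical scale mixtures, the phenomenon requires a concentrated radius. With radial fluctuations of fixed relative size, no test detects a common transformation below the order $n^{-1/2}$ uniformly over correlations. With fluctuations of size $p^{-1/2}$ and $p\asymp n$, we attain $n^{-5/6}$, against a lower bound of $n^{-1}$.

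*Keywords: elliptical models, Gaussian copula, goodness-of-fit, high-dimensional statistics, transformation models*

## 1 Introduction

Normal and elliptical models underlie much of multivariate analysis, and tests for validating them in high dimensions have appeared only recently. Chen and Xia (2023) treated normality. Wang and Lopes (2024) treated elliptical models with a concentrated radius, by comparing the average of the $p$ marginal kurtoses with a second kurtosis estimate. Their test is asymptotically valid when $p\asymp n$, with no restriction on the covariance matrix.

That guarantee concerns the level only. Under the null hypothesis, their averaged kurtosis fluctuates on the scale $(\sum_{j,k}R_{jk}^4)^{1/2}/(p\sqrt n)$, where $R$ is the correlation matrix. This is $(np)^{-1/2}$ for independent coordinates. It becomes $n^{-1/2}$ when there is a pervasive common factor, as in stock returns, and then $p$ coordinates give no more precision than one. Later tests leave this issue open. The theory of Zhang and Feng (2026) assumes bounded eigenvalues and a sparse precision matrix. The test of Wu et al. (2026) allows strong correlation, but it is aimed at kurtosis differences that exceed $n^{-1/2}$.

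In this paper, we ask whether power can also be guaranteed without restricting the correlation. We study the standard extension of normal and elliptical models in which the model holds after each coordinate is transformed (Liu et al., 2009, 2012). The observations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ are i.i.d. and satisfy
$$
\big(h_{\theta_1}(x_{i1}),\dots,h_{\theta_p}(x_{ip})\big)=\mathbf m+d_i\mathbf z_i,\qquad h_\vartheta(x)=x+\vartheta^\top\psi(x). \tag{1}
$$
Here $\mathbf z_i\sim N(0,\Sigma)$, the scalar $d_i>0$ is independent of $\mathbf z_i$, and $\psi:\mathbb R\to\mathbb R^K$ is a given smooth basis. The parameters $\mathbf m$, $\Sigma$ and $\boldsymbol\theta=(\theta_1,\dots,\theta_p)$ are unknown. Under $\mathsf H_0:\boldsymbol\theta=0$ the data are elliptical, and they are normal if $d_i=1$.

Our results hold under the marginal conditions in Assumption 1, uniformly over all nonsingular correlation matrices. For $d_i=1$ and $p\lesssim n$, Theorem 1 shows that every linear combination of $\theta_1,\dots,\theta_p$ can be estimated as accurately as under independence, up to a constant. For general $p$, the minimax detection rate for a common departure is $\{n(n\wedge p)\}^{-1/2}$. Additional coordinates therefore help in the worst case precisely until $p\asymp n$. When $p=o(n)$, Theorem 2 reduces the data to $p$ independent normal experiments, with asymptotically no less information than independent coordinates would give. Theorem 3 shows that these conclusions fail when $d_i$ fluctuates too much, and gives a partial extension when it is concentrated.

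To see why correlation need not hurt, suppose that $x_{ij}=g(w_i+\delta e_{ij})$, with $w_i$ and $e_{ij}$ independent standard normal and $\delta$ small. The $p$ sample kurtoses are then almost identical. However, $x_{ij}\approx g(w_i)+\delta g'(w_i)e_{ij}$, so the spread within each row measures $g'$ with $p$ replicates. The difficulty is to recover such information when $\Sigma$ is unknown and has structure at arbitrarily many, arbitrarily small scales. Whitening with estimated transformations can magnify their errors without bound. We instead project each column away from *every candidate transformation* of its predecessors, which removes the latent conditional mean exactly.

The ingredients have several precedents. Likelihood estimation of transformations goes back to Box and Cox (1964) and, for vectors, Andrews et al. (1971). Klein et al. (2022) use linear bases as in (1). Bickel and Doksum (1981) studied transformation regressions with small noise, and Cox and Small (1978) tested normality through regressions among coordinates. In fixed dimension, Chen et al. (2006) showed that dependence can improve the estimation of margins. Hall and Jin (2010) used innovations to show that independence is the hardest case for detecting sparse means, mainly for known covariance matrices with off-diagonal decay. We know of no earlier result on marginal shapes that allows a growing dimension together with an unknown correlation matrix of arbitrary condition number. This paper is theoretical and reports no numerical experiments.

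**Notation and conventions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the semidefinite order, and $\circ$ for the entrywise product. The diagonal part of a matrix $Q$ is $\operatorname{diag}(Q)$. The positive numbers $C$ and $1/c$, and the constants implicit in $\lesssim$, depend only on the number $M$ in Assumption 1. They are at most $M^{C_0}$ for an absolute constant $C_0$. Constants in lower bounds may also depend on $\psi$.

## 2 Method

Split the columns of the data matrix into consecutive blocks of size $b$, with a possibly shorter last block. Unless stated otherwise, $b=1\vee\lfloor c_0n\rfloor$, where $c_0$ is a small constant specified in Appendix A.

Let $\phi(x)=(x,\psi(x))\in\mathbb R^{K+1}$. Let $\Phi_j$ be the $n\times(K+1)$ matrix with rows $\phi(x_{ij})^\top$. Let $Q_j$ be the orthogonal projection onto the complement of the span of $\mathbf 1$ and the columns of all $\Phi_l$ for which $l$ precedes $j$ in its block. Define
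$$
L_j(\alpha)=-\tfrac12|Q_j\Phi_j\alpha|^2+\sum_{i=1}^n(Q_j)_{ii}\log\big(\alpha^\top\phi'(x_{ij})\big) \tag{2}
$$
for those $\alpha=(\alpha_0,\dots,\alpha_K)$ that make every argument of the logarithm positive. This function is concave. Writing $\hat\alpha$ for its maximizer, we set
$$
\hat\theta_j=(\hat\alpha_1,\dots,\hat\alpha_K)/\hat\alpha_0 .
$$
If there is no unique maximizer, or the ratio is undefined or has norm above $2M$, we set $\hat\theta_j=0$.

The criterion (2) is a residual likelihood in which the Jacobian terms carry the weights $(Q_j)_{ii}$. When $d_i=1$, these weights make the score exactly unbiased given the earlier columns, even though the number of regressors is proportional to $n$.

### 2.1 Estimating and equalizing the variance

The conditional variance of $\hat\theta_j$ depends on $\Sigma$ and on the earlier columns. We remove this dependence by adding noise. Let $\hat G$ have rows $\phi'(x_{ij})^\top/(\hat\alpha^\top\phi'(x_{ij}))$, let $\hat A=\hat\alpha_0^{-1}(-\hat\theta_j,\ I_K)$, and put
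$$
\hat H=\Phi_j^\top Q_j\Phi_j+\hat G^\top\operatorname{diag}(Q_j)\hat G,\qquad
\hat J=\Phi_j^\top Q_j\Phi_j+\hat G^\top(Q_j\circ Q_j)\hat G .
$$
Define $\hat\Omega_j=n\hat A\hat H^{-1}\hat J\hat H^{-1}\hat A^\top$, replaced by zero if it is undefined or its norm exceeds $n$. Let $\hat V_j$ be the same statistic computed as if column $j$ were first in its block.

Let $\lambda=(p/n)^{1/4}$. Form $\hat B_j$ from $\hat V_j+\lambda I-\hat\Omega_j$ by raising every eigenvalue below $\lambda/2$ to $\lambda/2$. With independent auxiliary vectors $\zeta_j\sim N(0,I_K)$, the randomized estimator is
$$
\tilde\theta_j=\hat\theta_j+n^{-1/2}\hat B_j^{1/2}\zeta_j .
$$

## 3 Theory

**Assumption 1.** Let $M\ge K\vee2$ and $\tau\in[0,1/2]$. The basis $\psi$ is three times continuously differentiable, with $\psi(0)=0$ and $\sup_x|\psi^{(k)}(x)|\le M$ for $k=1,2,3$. Also, $\operatorname{cov}(\psi'(Z))\succeq 2M^{-1}I$ for $Z\sim N(0,1)$. The data follow (1) with $\Sigma$ positive definite, $\mathbf E(d_1^2)=1$, and $|d_1^2-1|\le\tau$ almost surely. For each $j$,
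$$
|\theta_j|\le M,\qquad \inf_xh_{\theta_j}'(x)\ge M^{-1},\qquad \Sigma_{jj}\le M^2,\qquad \operatorname{cov}(\psi'(x_{1j}))\succeq M^{-1}I. \tag{3}
$$

**Remarks.** Each condition in (3) involves a single margin, so the latent correlation matrix may be any nonsingular one. We write $\mathscr P_\tau$ for the resulting class. The class $\mathscr P_0$ is a Gaussian copula model.

**Examples.** The components of $\psi$ may be integrated cubic B-splines, or functions such as $\tanh x$, $\operatorname{arcsinh}x$ and $\sqrt{1+x^2}-1$. Suppose that $1,\psi_1',\dots,\psi_K'$ are linearly independent. Suppose also that $(\theta_j,m_j,\log\Sigma_{jj})$ stays in a compact set on which the derivatives $h'_{\theta_j}$ are bounded away from zero. Then the conditions involving $M$ hold for $M$ large enough.

Define the minimax risk
$$
\mathcal R(\tau)=\inf_{\check{\boldsymbol\theta}}\ \sup_{\mathscr P_\tau}\ \big\|\mathbf E(\check{\boldsymbol\theta}-\boldsymbol\theta)(\check{\boldsymbol\theta}-\boldsymbol\theta)^\top\big\| ,
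$$
where the infimum is over all estimators. The operator norm is the largest mean squared error of a linear combination with unit coefficient vector. If the $p$ errors have size $n^{-1/2}$ and are strongly correlated, it is of order $p/n$.

**Theorem 1.** *For all $n$ and $p$,*
$$
\frac cn\Big(1+\frac pn\Big)\ \le\ \mathcal R(0)\ \le\ \frac Cn\Big(1+\frac pn\Big),
$$
*and $\hat{\boldsymbol\theta}$ attains the upper bound.*

Write $\bar\theta=p^{-1}\sum_j\theta_j$ and $\varepsilon_n=\{n(n\wedge p)\}^{-1/2}$.

**Corollary 1.** *Consider testing $\boldsymbol\theta=0$ within $\mathscr P_0$, and fix $a\in(0,1)$. There are tests with both error probabilities uniformly at most $a$ against*

*(i) the alternatives $|\bar\theta|\ge C\varepsilon_n/\sqrt a$;*

*(ii) the alternatives $|\boldsymbol\theta|^2\ge C\sqrt p/(an)$, provided that $n\ge2$ and $p\le Mn$.*

*If these separations are replaced by $c\varepsilon_n$ and $c\sqrt p/n$, then the worst-case error probabilities of every test sum to at least $1/2$.*

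The next result identifies the constant when $p=o(n)$. Let $V_j$ be the inverse efficient Fisher information for $\theta_j$ in the single observation $x_{1j}$, with $m_j$ and $\Sigma_{jj}$ unknown. Thus $V_j/n$ is the efficiency bound when the coordinates are known to be independent.

**Theorem 2.** *With $\lambda=(p/n)^{1/4}$,*
$$
\sup_{\mathscr P_0}\ d_{\rm TV}\Big(\mathcal L(\tilde\theta_1,\dots,\tilde\theta_p),\ \bigotimes_{j=1}^pN\big(\theta_j,\ (V_j+\lambda I)/n\big)\Big)\ \le\ C\lambda .
$$

**Remarks.** Any test or selection rule for the product normal model can be applied to $\tilde{\boldsymbol\theta}$, and its error probabilities change by at most $C\lambda$. For example, Appendix C shows that $cI\preceq V_j\preceq CI$ and $\mathbf E\|\hat V_j-V_j\|^2\lesssim1/n$. Hence, for fixed $M$ and $p=o(n)$,
$$
\sqrt n\Big(\sum_j\hat V_j\Big)^{-1/2}\sum_j(\tilde\theta_j-\theta_j)\ \Rightarrow\ N(0,I_K)
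$$
along every sequence in $\mathscr P_0$. The resulting Wald test has the same limiting level and local power under every correlation matrix as under independence.

We now allow a random scale.

**Theorem 3.** *For all $\tau\in[0,1/2]$,*
$$
\mathcal R(\tau)\ \ge\ \frac cn\Big(1+\frac pn+p\tau^2\Big).
$$
*If $0<\tau\le Mn^{-1/2}$, then $\hat{\boldsymbol\theta}$ with block size $1\vee\lfloor c_0n\wedge(n/\tau^2)^{1/3}\rfloor$ gives*
$$
\mathcal R(\tau)\ \le\ \frac Cn\Big(1+\frac pn+\frac{p\,\tau^{2/3}}{n^{1/3}}\Big).
$$

**Remarks.** The lower bound is proved by showing that a common departure of size $c\tau/\sqrt n$ cannot be reliably detected, even when the law of $d_1$ is known. For fixed $\tau>0$, the loss caused by correlation is therefore unavoidable. A risk of order $1/n$ requires $\tau\lesssim p^{-1/2}$, which is the scale of radial concentration assumed by Wang and Lopes (2024).

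At $\tau\asymp p^{-1/2}$, the two bounds agree when $p\gtrsim n^2$. When $p\asymp n$, the test based on the average of the $\hat\theta_j$ detects $|\bar\theta|\ge Cn^{-5/6}$, whereas the lower bound is of order $n^{-1}$. We have not closed this gap, and we do not treat elliptical laws other than scale mixtures.

Finally, the finite basis can be dispensed with for very smooth transformations, if the condition number is at most polynomial in $n$.

**Corollary 2.** *Fix $\kappa>1$, and let $p\le n^\kappa$. Suppose that $(h_j(x_{1j}))_{j\le p}\sim N(\mathbf m,\Sigma)$, where $|m_j|\le\kappa$, $\kappa^{-1}\le\Sigma_{jj}\le\kappa$ and $\lambda_{\min}(\Sigma)\ge n^{-\kappa}$. Suppose that $h_j(0)=0$, $h_j'\ge\kappa^{-1}$, $h_j'=1$ outside $[-\kappa,\kappa]$, and $\sup|h_j^{(k)}|\le\kappa_k$ for fixed numbers $\kappa_1,\kappa_2,\dots$. Then for every $\epsilon>0$, the function $p^{-1}\sum_jh_j'$ can be estimated in the supremum norm with error $O_{\mathbf P}(n^\epsilon\varepsilon_n)$.*

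# Supplementary Material

Appendix A sets up the conditional model for one column. Appendix B proves the upper bounds, Appendix C proves Theorem 2, and Appendix D proves the lower bounds. The corollaries are proved in Appendix E, and background results are stated in Appendix F.

## A Preliminaries

In Appendices A–C we may assume $n\ge C$. Otherwise the upper bounds are trivial, because $|\hat\theta_j-\theta_j|\le3M$ and total variation is at most one.

Fix a column $j$ and drop its index. Let $\mathcal F$ be generated by $d_1,\dots,d_n$ and the earlier columns in its block. Gaussian regression gives
$$
h_\theta(x_i)=\mu_i+\sigma e_i,\qquad 0<\sigma\le M .
$$
Here $\sigma$ is deterministic, and $\mu_i$ is a fixed affine function of the earlier transformed coordinates in row $i$. Given $\mathcal F$, the $e_i$ are independent $N(0,d_i^2)$ variables. Each earlier transformed column belongs to the column span of its matrix $\Phi_l$. Therefore $Q\mu=0$, and $Q$ is $\mathcal F$-measurable. Put $\rho=n-\operatorname{tr}Q\le(K+1)b$.

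Define $f_i(t)=\sigma^{-1}\phi(h_\theta^{-1}(\mu_i+\sigma t))$. Let $F=\Phi/\sigma$, which has rows $f_i(e_i)^\top$. Let $G$ have rows $G_i^\top$, where $G_i=f_i'(e_i)=\phi'(x_i)/h_\theta'(x_i)$. The function $f_i$ may be arbitrarily large, but the chain rule gives
$$
\sup_t|f_i^{(k)}(t)|\lesssim\sigma^{k-1}\lesssim1,\qquad k=1,2,3. \tag{4}
$$
This is why no lower bound on $\sigma$ is needed.

Substitute $\alpha=\beta/\sigma$ and put $\beta_*=(1,\theta)$, so that $QF\beta_*=Qe$ and $G\beta_*=\mathbf1$. Up to a term not involving $\beta$, the criterion (2) becomes
$$
L(\beta)=-\tfrac12|QF\beta|^2+\sum_iQ_{ii}\log(G_i^\top\beta).
$$
Its gradient at $\beta_*$ is
$$
S=\sum_iQ_{ii}G_i-F^\top Qe .
$$
Let $G(\beta)$ have rows $G_i^\top/(G_i^\top\beta)$, and define
$$
\begin{aligned}
H(\beta)&=-\nabla^2L(\beta)=F^\top QF+G(\beta)^\top\operatorname{diag}(Q)G(\beta),\\
J(\beta)&=F^\top QF+G(\beta)^\top(Q\circ Q)G(\beta).
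\end{aligned}
$$
Write $\bar H$ and $\bar J$ for the conditional means of $H(\beta_*)$ and $J(\beta_*)$ given $\mathcal F$. Since $\sum_kQ_{ik}^2=Q_{ii}$, every $v\in\mathbb R^n$ satisfies
$$
v^\top(\operatorname{diag}(Q)-Q\circ Q)v=\tfrac12\sum_{i\ne k}Q_{ik}^2(v_i-v_k)^2\in\big[0,\ 2\rho\max_iv_i^2\big]. \tag{5}
$$
Thus $0\preceq Q\circ Q\preceq I$, $J(\beta)\preceq H(\beta)$, and $\|\bar H-\bar J\|\lesssim\rho$.

By (3), there is a constant $c_*$ with $\mathbf E(G_1G_1^\top)\succeq c_*I$. The matrices $\mathbf E(G_iG_i^\top\mid\mathcal F)$ are bounded functions of the i.i.d. pairs $(\mu_i,d_i)$. Hoeffding's inequality, applied entrywise, shows that the event
$$
\mathcal G=\Big\{\sum_i\mathbf E(G_iG_i^\top\mid\mathcal F)\succeq\tfrac12c_*nI\Big\}\in\mathcal F
$$
has probability at least $1-Ce^{-cn}$. As $\sum_i(1-Q_{ii})=\rho$, we have $\bar H\succeq(c_*n/2-C\rho)I$ on $\mathcal G$. We choose $c_0$ so small that, on $\mathcal G$, the matrix $W=\bar H^{-1/2}$ satisfies
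$$
\|W\|\lesssim n^{-1/2},\qquad \tfrac12I\preceq W\bar JW\preceq I. \tag{6}
$$
Lastly, let $\pi(\beta)=(\beta_1,\dots,\beta_K)/\beta_0$, and let $A=(-\theta,\ I_K)$ be its derivative at $\beta_*$.

## B Upper bounds in Theorems 1 and 3

**Proposition 1.** *Suppose $\tau\le Mn^{-1/2}$. Conditionally on $\mathcal F$, on the event $\mathcal G$,*
$$
\|\hat\theta-\theta-A\bar H^{-1}S\|_{L^2}\lesssim n^{-1},\qquad \|A\bar H^{-1}S\|_{L^2}\lesssim n^{-1/2},
$$
*and $\mathbf E(S\mid\mathcal F)=\sum_iQ_{ii}(1-d_i^2)\mathbf E(G_i\mid\mathcal F)$.*

*Proof of the upper bounds.* We first bound the conditional mean of the score. The vector $G_i$ is a $C$-Lipschitz function of $m_j+d_iz_{ij}$. Comparing it with its value at $d_i=1$, and using $\mathbf E(1-d_i^2)=0$, gives $|\mathbf E((1-d_i^2)G_i)|\lesssim\tau^2$. By Jensen's inequality and the independence of the rows,
$$
\|\mathbf E(S\mid\mathcal F)\|_{L^2}\le\Big\|\sum_i(1-d_i^2)G_i\Big\|_{L^2}+C\rho\tau\lesssim n\tau^2+\sqrt n\,\tau+b\tau\lesssim1+b\tau .
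$$

Restore the index $j$, and define
$$
\Delta_j=1\{\mathcal G_j\}\,A_j\bar H_j^{-1}\big(S_j-\mathbf E(S_j\mid\mathcal F_j)\big).
$$
Within each block these are martingale differences, with $\|\Delta_j\|_{L^2}\lesssim n^{-1/2}$. Proposition 1 and the bound on $\mathbf P(\mathcal G_j^c)$ give
$$
\|\hat\theta_j-\theta_j-\Delta_j\|_{L^2}\lesssim(1+b\tau)/n .
$$
Let $v=(v_1,\dots,v_p)\in\mathbb R^{Kp}$ be a unit vector, and let $v_{\mathcal B}$ be its restriction to a block $\mathcal B$. Since $b\le n$ and $b^3\tau^2\le n$,
$$
\Big\|\sum_{j\in\mathcal B}v_j^\top(\hat\theta_j-\theta_j)\Big\|_{L^2}\lesssim|v_{\mathcal B}|\Big(\frac1{\sqrt n}+\frac{\sqrt b\,(1+b\tau)}n\Big)\lesssim\frac{|v_{\mathcal B}|}{\sqrt n}.
$$
Summing over blocks and applying the Cauchy–Schwarz inequality gives $\mathbf E(v^\top(\hat{\boldsymbol\theta}-\boldsymbol\theta))^2\lesssim\lceil p/b\rceil/n$. The stated choices of $b$ yield both bounds. $\square$

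### B.1 Proof of Proposition 1

In this subsection, all expectations are conditional on $\mathcal F$, and $\mathcal G$ is assumed to occur. Put $Y=WS$ and
$$
D=\|W(H(\beta_*)-\bar H)W\|+\|W(J(\beta_*)-\bar J)W\|+|Y|/\sqrt n .
$$
Lemma B.1 below gives the formula for $\mathbf E(S)$, together with $\|Y\|_{L^8}\lesssim1$ and $\|D\|_{L^8}\lesssim n^{-1/2}$. The bound on $A\bar H^{-1}S=AWY$ follows from (6).

Write $\beta=\beta_*+Wt$. If $|t|\le c\sqrt n$, then every $G_i^\top\beta$ lies in $[1/2,3/2]$, and $\|G(\beta)-G\|\lesssim\sqrt n\,|\beta-\beta_*|\lesssim|t|$. Since $\|G\|\lesssim\sqrt n$, it follows that
$$
\|W(H(\beta)-H(\beta_*))W\|+\|W(J(\beta)-J(\beta_*))W\|\lesssim|t|/\sqrt n. \tag{7}
$$

Let $\mathcal E=\{D\le c_1\}$ for a small constant $c_1$, so that $\mathbf P(\mathcal E^c)\lesssim n^{-4}$. On $\mathcal E$, (7) gives $\|WH(\beta)W-I\|\le1/2$ throughout the ball $|t|\le5c_1\sqrt n$. On the boundary of this ball,
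$$
L(\beta)-L(\beta_*)\le|t||Y|-|t|^2/4<0 .
$$
By concavity, $L$ has a unique maximizer $\hat\beta=\beta_*+W\hat t$, and $\hat t$ is interior to the ball. The score equation reads
$$
Y=\Big(\int_0^1WH(\beta_*+sW\hat t)W\,ds\Big)\hat t .
$$
Hence $|\hat t|\le2|Y|$, and (7) gives $|\hat t-Y|\lesssim D|Y|$.

If $c_1$ is small, then $\hat\beta_0\ge1/2$ and $|\pi(\hat\beta)|\le2M$, so $\hat\theta=\pi(\hat\beta)$. A Taylor expansion gives, on $\mathcal E$,
$$
|\hat\theta-\theta-AWY|\lesssim\|W\|\,|\hat t-Y|+|W\hat t|^2\lesssim D|Y|/\sqrt n .
$$
The right side has $L^2$ norm at most $C/n$. On $\mathcal E^c$, the left side is at most $3M+C|Y|/\sqrt n$, whose contribution is at most $C/n$ by Hölder's inequality. $\square$

**Lemma B.1.** *In the setting above, $\mathbf E(S)=\sum_iQ_{ii}(1-d_i^2)\mathbf E(G_i)$, $\|Y\|_{L^8}\lesssim1$, and $\|D\|_{L^8}\lesssim n^{-1/2}$.*

*Proof.* For $i\ne k$ we have $\mathbf E(f_i(e_i)e_k)=0$, while integration by parts gives $\mathbf E(f_i(e_i)e_i)=d_i^2\mathbf E(G_i)$. This proves the formula. It also gives $|\mathbf E(Y)|\lesssim\sqrt n\,\tau\lesssim1$.

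Fix a unit vector $w\in\mathbb R^{K+1}$ and let $u=FWw$. Each $u_i$ depends only on $e_i$. Write $u',u'',u'''$ for the vectors of its successive derivatives. By (4) and (6),
$$
\max_i\big(|u_i'|+|u_i''|+|u_i'''|\big)\lesssim n^{-1/2}. \tag{8}
$$
Thus $|Qu|$ is a $Cn^{-1/2}$-Lipschitz function of $e$. Moreover, $\mathbf E|Qu|^2\le w^\top W\bar HWw=1$. Lemma F.1(a) gives $\||Qu|\|_{L^8}\lesssim1$.

Taking gradients with respect to $e$,
$$
\begin{aligned}
\nabla(w^\top Y)&=\operatorname{diag}(Q)u''-Qu-u'\circ Qe,\\
\nabla(w^\top WH(\beta_*)Ww)&=2u'\circ Qu+2u''\circ\operatorname{diag}(Q)u',\\
\nabla(w^\top WJ(\beta_*)Ww)&=2u'\circ Qu+2u''\circ(Q\circ Q)u'.
\end{aligned} \tag{9}
$$
By (8), the first has norm at most $C(1+|Qu|+|e|/\sqrt n)$. The other two have norm at most $C(1+|Qu|)/\sqrt n$. Lemma F.1(a) and polarization complete the proof. $\square$

## C Proof of Theorem 2

Here $d_i=1$. We may assume that $\lambda$ is below a small constant, so all columns lie in one block. For a fixed column, define $\Omega=nA\bar H^{-1}\bar J\bar H^{-1}A^\top$. We use two results, proved below.

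**Proposition 2.** *Conditionally on $\mathcal F$, on the event $\mathcal G$, the column can be coupled with a vector $U\sim N(0,\Omega)$ so that*
$$
\mathbf E|\sqrt n(\hat\theta-\theta)-U|^2+\mathbf E\|\hat\Omega-\Omega\|^2\lesssim1/n .
$$

**Proposition 3.** *We have $cI\preceq V\preceq CI$ and $\mathbf E\|\hat V-V\|^2\lesssim1/n$. In addition, there is an $\mathcal F$-measurable event $\mathcal G'\subset\mathcal G$, of probability at least $1-Ce^{-cn\lambda^2}$, on which $\Omega\preceq V+(\lambda/2)I$.*

*Proof of Theorem 2.* Enlarge $\mathcal F_j$ to include $\zeta_1,\dots,\zeta_{j-1}$, and let $\nu_j=N(0,V_j+\lambda I)$. Put $T_j=\sqrt n(\tilde\theta_j-\theta_j)$ on $\mathcal G_j'$. Off this event, let $T_j$ be a fresh draw from $\nu_j$, and include that draw in the later $\sigma$-fields. These replacements change the joint law in total variation by at most $Cpe^{-c\sqrt{np}}\lesssim1/n\le\lambda$.

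On $\mathcal G_j'$, the matrix $B_j=V_j+\lambda I-\Omega_j$ satisfies $B_j\succeq(\lambda/2)I$. Raising eigenvalues to $\lambda/2$ is the Frobenius projection onto a convex set containing $B_j$. Therefore
$$
\|\hat B_j-B_j\|_F\le\|\hat V_j-V_j\|_F+\|\hat\Omega_j-\Omega_j\|_F .
$$
Given $\mathcal F_j$, the law of $T_j$ is a mixture of the laws $N(\sqrt n(\hat\theta_j-\theta_j),\hat B_j)$. Under the coupling in Proposition 2, $\nu_j$ is the corresponding mixture of the laws $N(U_j,B_j)$. Joint convexity of relative entropy and Lemma F.3 give
$$
\mathbf E\,\mathrm{KL}\big(\mathcal L(T_j\mid\mathcal F_j)\,\|\,\nu_j\big)\lesssim\frac1{n\lambda}+\frac1{n\lambda^2}.
$$
The vectors $T_1,\dots,T_{j-1}$ are $\mathcal F_j$-measurable. So the chain rule and convexity yield
$$
\mathrm{KL}\Big(\mathcal L(T_1,\dots,T_p)\,\Big\|\,\bigotimes_j\nu_j\Big)\lesssim\frac p{n\lambda^2}=\lambda^2 .
$$
Pinsker's inequality completes the proof. $\square$

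### C.1 Proof of Proposition 2

We work conditionally on $\mathcal F$. The plan is to construct a Stein kernel for $Y$ and bound its variance by the Poincaré inequality, as in Chatterjee (2009).

Let $u$ and $v$ be the $k$th and $l$th columns of $FW$. Then $Y_k=\operatorname{div}(Qu)-\langle Qu,e\rangle$. Lemma F.1(b) gives $\operatorname{cov}(Y)=W\bar JW$. It also gives $\mathbf E(Y\chi(Y))=\mathbf E(\Lambda\nabla\chi(Y))$ for smooth $\chi$ with bounded gradient, where by (9)
$$
\Lambda_{kl}=-\langle Qu,\nabla Y_l\rangle=\langle Qu,Qv\rangle+\langle Qu,v'\circ Qe\rangle-\langle Qu,\operatorname{diag}(Q)v''\rangle .
$$
Taking $\chi$ linear shows that $\mathbf E(\Lambda)=W\bar JW$. The gradients of the three inner products are
$$
\begin{gathered}
u'\circ Qv+v'\circ Qu,\\
u'\circ Q(v'\circ Qe)+v''\circ Qu\circ Qe+Q(v'\circ Qu),\\
u'\circ Q\operatorname{diag}(Q)v''+\operatorname{diag}(Q)(v'''\circ Qu).
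\end{gathered}
$$
Every term has mean squared norm at most $C/n$. This follows directly from (8), except for $v''\circ Qu\circ Qe$. For that term, note that each $(Qu)_i$ is $Cn^{-1/2}$-Lipschitz. Hence
$$
\mathbf E|Qu\circ Qe|^2\lesssim\sum_i\|(Qu)_i\|_{L^4}^2\lesssim\sum_i\big\{(\mathbf E(Qu)_i)^2+n^{-1}\big\}\lesssim1,
$$
and (8) applies again.

Lemma F.1(a) now gives $\mathbf E\|\Lambda-W\bar JW\|_F^2\lesssim1/n$. Apply Lemma F.2 to $(W\bar JW)^{-1/2}Y$ and use (6). This provides a coupling with $Y'\sim N(0,W\bar JW)$ such that $\mathbf E|Y-Y'|^2\lesssim1/n$. Taking $U=\sqrt nAWY'$ and using Proposition 1 proves the first bound.

For the second bound, the factors of $\sigma$ cancel in $\hat\Omega$. Thus, with $\dot\pi$ denoting the derivative of $\pi$,
$$
\hat\Omega=\big(\sqrt n\,\dot\pi(\hat\beta)W\big)\big(WH(\hat\beta)W\big)^{-1}\big(WJ(\hat\beta)W\big)\big(WH(\hat\beta)W\big)^{-1}\big(\sqrt n\,\dot\pi(\hat\beta)W\big)^\top
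$$
on $\mathcal E$. On this event each factor is bounded. By (7) and $|\hat t|\le2|Y|$, the factors are within $CD$ of $\sqrt nAW$, $I$, $W\bar JW$, $I$ and $\sqrt nWA^\top$, respectively. So $\|\hat\Omega-\Omega\|\lesssim D$ on $\mathcal E$. On $\mathcal E^c$, use $\|\hat\Omega\|\le n$, $\|\Omega\|\lesssim1$ and $\mathbf P(\mathcal E^c)\lesssim n^{-4}$. $\square$

### C.2 Proof of Proposition 3

Let $s^2=\Sigma_{jj}$, and let $\gamma$ be the standard normal density. Holding $s$ at its true value, parametrize the marginal density by $(\beta,m')$ as
$$
x\mapsto\gamma\big(\beta^\top\phi(x)/s-m'\big)\,\beta^\top\phi'(x)/s .
$$
Take the expected negative Hessian of its logarithm and eliminate $m'$. This gives
$$
V=A\mathcal I^{-1}A^\top,\qquad \mathcal I=s^{-2}\operatorname{cov}(\phi(x_1))+\mathbf E(G_1G_1^\top).
$$
The Poincaré inequality gives $c_*I\preceq\mathcal I\preceq CI$, and hence $cI\preceq V\preceq CI$.

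If the column is first in its block, then $\mathcal G$ always occurs, $\bar H=(n-1)\mathcal I$, and $\|\bar H-\bar J\|\lesssim1$. In that case $\|\Omega-V\|\lesssim1/n$, so Proposition 2 yields the bound for $\hat V$.

For a general column, put
$$
N_i=\operatorname{cov}(f_i(e_i)\mid\mathcal F)+\mathbf E(G_iG_i^\top\mid\mathcal F).
$$
These matrices are i.i.d., and they are bounded by (4). Let $\bar F=\mathbf E(F\mid\mathcal F)$. The rows of $F$ are conditionally independent, so
$$
\bar H=\bar F^\top Q\bar F+\sum_iQ_{ii}N_i\succeq\sum_iN_i-CpI .
$$

We claim that $\mathbf E(N_1)\succeq\mathcal I$. Let $r=1-\sigma^2/s^2\in[0,1)$, which is the squared correlation between $h_\theta(x_1)$ and $\mu_1$ (zero if $\mu_1$ is constant). For $w\in\mathbb R^{K+1}$, expand $w^\top\phi(x_1)$ in orthonormal Hermite polynomials of the standardized variable $h_\theta(x_1)$, with coefficients $a_k$. Mehler's formula gives
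$$
\mathbf E\operatorname{var}(w^\top\phi(x_1)\mid\mu_1)=\sum_{k\ge1}a_k^2(1-r^k)\ge(1-r)\sum_{k\ge1}a_k^2=\frac{\sigma^2}{s^2}\operatorname{var}(w^\top\phi(x_1)).
$$
Dividing by $\sigma^2$ proves the claim. This inequality is what makes independence the least favorable case.

For a small constant $c_2$, let $\mathcal G'$ be the intersection of $\mathcal G$ with the event $\{n^{-1}\sum_iN_i\succeq\mathcal I-c_2\lambda I\}$. Hoeffding's inequality gives the stated probability. Since $p/n=\lambda^4$ and $\lambda$ is small, $\bar H\succeq n(\mathcal I-2c_2\lambda I)$ on $\mathcal G'$. Finally, $\bar J\preceq\bar H$ implies
$$
\Omega\preceq nA\bar H^{-1}A^\top\preceq V+(\lambda/2)I .\qquad\square
$$

## D Lower bounds in Theorems 1 and 3

**Proposition 4.** *Let $\varepsilon=c\varepsilon_n$ or $\varepsilon=c\tau/\sqrt n$. There are two priors on $\mathscr P_\tau$ whose mixture laws for the sample are within $1/2$ in total variation. Under the first, $\boldsymbol\theta=0$. Under the second, $\theta_j=(\varepsilon,0,\dots,0)$ for every $j$.*

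By Le Cam's two-point argument, every estimator of $\bar\theta$ then has worst-case mean squared error at least $c\varepsilon^2$ in its first coordinate. This coordinate, multiplied by $\sqrt p$, is a linear combination of $\boldsymbol\theta$ with unit coefficient vector. Hence $\mathcal R(\tau)\ge cp\varepsilon^2$, which gives both lower bounds.

*Proof.* Let $h(x)=x+\varepsilon\psi_1(x)$ and $g=h^{-1}$. The null hypothesis corresponds to $\varepsilon=0$. Take the latent row to be $d\,(w,\ w\mathbf1+\delta v)$, where $w\sim N(0,1)$ and $v\sim N(0,\Gamma)$ are independent. The positive definite matrix $\Gamma$ has dimension $p-1$ and may be drawn from a prior. The resulting $\Sigma$ is nonsingular for every $\delta>0$. In both cases below, Assumption 1 holds by continuity with prior probability tending to one as $\delta\to0$. We condition the prior on this event.

Apply the bijection $\mathbf x\mapsto(x_1,(x_j-x_1)_{j\ge2}/\delta)$ to each row. Given $(d,w,\Gamma)$, the last $p-1$ coordinates have density
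$$
t\mapsto\gamma_{d^2\Gamma}\Big(\Big(\frac{h(x_1+\delta t_j)-h(x_1)}\delta\Big)_j\Big)\prod_jh'(x_1+\delta t_j),
$$
where $\gamma_{d^2\Gamma}$ is the $N(0,d^2\Gamma)$ density. Let $\delta\to0$ with $n$ and $p$ fixed. By Scheffé's lemma and dominated convergence, the sample converges in total variation to one with rows
$$
\big(g(dw),\ g'(dw)\,d\,v\big). \tag{10}
$$
It suffices to show that the two limiting mixture laws are within $1/3$.

*The case $\varepsilon=c\varepsilon_n$.* Take $d=1$ and $k=n\wedge(p-1)$. If $p-1\le n$, take $\Gamma=I$ and write $v^{(1)}=v$. Otherwise, take
$$
v=(v^{(1)},\ Bv^{(1)}+\eta v^{(2)}).
$$
Here $v^{(1)}\in\mathbb R^n$ and $v^{(2)}$ are independent standard normal vectors, and $\eta>0$. The prior gives $B$ independent standard normal entries.

Let $E$ be the $n\times n$ matrix whose rows are the $n$ copies of $v^{(1)}$. Given $E$, the remaining columns of the $v$-sample are independent $N(0,EE^\top+\eta^2I)$ vectors. Since $E$ is almost surely invertible, their law converges in total variation as $\eta\to0$ to that of $EB^\top$. After the rows are multiplied by $g'(w_i)$, these limiting columns are still the preceding $n$ columns times $B^\top$. They therefore arise from the same randomization under both hypotheses and can be discarded.

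It remains to compare $n$ independent copies of $(w,v^{(1)})$ and of $(g(w),g'(w)v^{(1)})$. The relative entropy of the first law with respect to the second is
$$
n\,\mathbf E\Big(\frac{h(w)^2-w^2}2-\log h'(w)\Big)+nk\,\mathbf E\Big(\frac{h'(w)^2-1}2-\log h'(w)\Big).
$$
Since $\mathbf E(w\psi_1(w))=\mathbf E(\psi_1'(w))$, this is at most $Cn(k+1)\varepsilon^2$. Now use $k+1\le2(n\wedge p)$ and Pinsker's inequality.

*The case $\varepsilon=c\tau/\sqrt n$ with $\tau>0$.* Take $\Gamma=I$. Let $q$ be a density supported on $[-1,1]$ with a smooth square root, and let $t=c'\tau$ for a small constant $c'$. Give $\log d$ the density $q_t(z)=t^{-1}q((z-z_0)/t)$, where $z_0\in[-t,t]$ is chosen so that $\mathbf E(d^2)=1$. Then $|d^2-1|\le\tau$.

The row (10) is a fixed randomization of the pair $(g(dw),\ \log d+\log g'(dw))$. This pair has density
$$
P_\varepsilon(x,z)=P_0\big(h(x),\,z+\log h'(x)\big)h'(x),\qquad P_0(y,z)=e^{-z}\gamma(ye^{-z})q_t(z).
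$$
We have $|\partial_\varepsilon h|\lesssim|h|$ and $|\partial_\varepsilon\log h'|\lesssim1$. Also, $y\,\partial_y\sqrt{P_0}$ and $t\,\partial_z\sqrt{P_0}$ have bounded norms in $L^2(\mathbb R^2)$. A change of variables therefore gives $\|\partial_\varepsilon\sqrt{P_\varepsilon}\|_{L^2(\mathbb R^2)}\lesssim1/t$. The squared Hellinger distance for $n$ rows is at most $Cn\varepsilon^2/t^2$, which is small when $c$ is small. $\square$

## E Proofs of the corollaries

*Proof of Corollary 1.* By Theorem 1, $\mathbf E|p^{-1}\sum_j\hat\theta_j-\bar\theta|^2\lesssim\varepsilon_n^2$. Chebyshev's inequality gives the test in (i), and Proposition 4 gives its lower bound.

For (ii), compute $\hat{\boldsymbol\theta}^{(1)}$ and $\hat{\boldsymbol\theta}^{(2)}$ from two disjoint halves of the rows. Their errors are independent, and their second moment matrices have norm at most $C/n$. Hence
$$
\big\|\langle\hat{\boldsymbol\theta}^{(1)},\hat{\boldsymbol\theta}^{(2)}\rangle-|\boldsymbol\theta|^2\big\|_{L^2}\lesssim|\boldsymbol\theta|/\sqrt n+\sqrt p/n .
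$$
Reject when the inner product exceeds a large multiple of $\sqrt p/(n\sqrt a)$, and apply Chebyshev's inequality.

The lower bound in (ii) uses the usual random signs (Ingster and Suslina, 2003). Take $\mathbf m=0$, $\Sigma=I$ and $\theta_j=(\pm\varepsilon,0,\dots,0)$, with independent uniform signs and $\varepsilon^2=c/(n\sqrt p)$. The likelihood ratio for one entry is
$$
\ell_t(x)=(1+t\psi_1'(x))\,\gamma(x+t\psi_1(x))/\gamma(x).
$$
Since $|\psi_1(x)|\le M|x|$, the map $t\mapsto\ell_t$ is twice continuously differentiable in $L^2(\gamma)$ near zero. So the four inner products $k_{\pm\pm}=\langle\ell_{\pm\varepsilon}-1,\ell_{\pm\varepsilon}-1\rangle$ are $O(\varepsilon^2)$. Their sum is $\|\ell_\varepsilon+\ell_{-\varepsilon}-2\|^2_{L^2(\gamma)}=O(\varepsilon^4)$. The second moment of the mixture likelihood ratio is therefore
$$
\Big(\tfrac14\sum_{\pm,\pm}(1+k_{\pm\pm})^n\Big)^p\le\exp(Cpn^2\varepsilon^4),
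$$
which is at most $2$ for small $c$. The total variation distance is then at most $1/2$. $\square$

*Proof of Corollary 2.* In this proof, constants may depend on $\epsilon$, $\kappa$ and the $\kappa_k$. Take $K\asymp n^{\epsilon/C_0}$ and a large fixed integer $r\ge4$. Let $\psi_1',\dots,\psi_K'$ be the uniform B-splines of order $r$ supported in $[-\kappa-1,\kappa+1]$, with $\psi(0)=0$. By Lemma F.4, there are vectors $\theta_j$ with bounded entries such that
$$
\sup|h_j'-h_{\theta_j}'|+\sup|h_j-h_{\theta_j}|=O(K^{-r}).
$$

Consider the law (1) with these $\theta_j$, the same $(\mathbf m,\Sigma)$, and $d_i=1$. Its marginal densities are bounded below on $[-\kappa-2,\kappa+2]$, and so is the standard normal density. Any square-integrable variable $X$ satisfies $\operatorname{var}(X)\ge\mathbf P(X=0)\mathbf E(X^2)$. Together with Lemma F.4, this shows that both covariance matrices in Assumption 1 are at least $(c/K)I$. That assumption therefore holds with $M=O(K^2)$.

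Comparing the two log-densities directly, the relative entropy between the true sample and the approximating sample is $O(npK^{-r}/\lambda_{\min}(\Sigma))$. This tends to zero when $r$ is large enough, so we may work under the approximating law.

The estimator $1+p^{-1}\sum_j\hat\theta_j^\top\psi'$ then has supremum error $O_{\mathbf P}(M^{C_0/2}\varepsilon_n+K^{-r})$, by Theorem 1. For large $r$, this is $O_{\mathbf P}(n^\epsilon\varepsilon_n)$. $\square$

## F Background results

**Lemma F.1.** *Let $e$ have independent centered normal entries with variances at most $2$. Let $T$ be a function and $Z$ a vector field, both continuously differentiable with polynomially bounded derivatives.*

*(a) (Pisier, 1986.) For $2\le q\le8$, we have $\|T(e)-\mathbf ET(e)\|_{L^q}\le C\,\||\nabla T(e)|\|_{L^q}$, with $C$ absolute.*

*(b) (Gaussian integration by parts.) If all variances equal one and $\xi=\langle Z,e\rangle-\operatorname{div}Z$, then $\mathbf E(\xi T)=\mathbf E\langle Z,\nabla T\rangle$ and $\mathbf E(\xi^2)=\mathbf E|Z|^2+\mathbf E\operatorname{tr}((\nabla Z)^2)$.*

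**Lemma F.2** (Ledoux et al., 2015, Proposition 3.1). *Let $Y$ be a centered, square-integrable random vector. Suppose a random matrix $\Lambda$ satisfies $\mathbf E(Y\chi(Y))=\mathbf E(\Lambda\nabla\chi(Y))$ for all smooth test functions $\chi$. Then $Y$ can be coupled with $Y'\sim N(0,I)$ so that $\mathbf E|Y-Y'|^2\le\mathbf E\|\Lambda-I\|_F^2$.*

The cited result is stated for the kernel $\mathbf E(\Lambda\mid Y)$, and Jensen's inequality gives the form above.

**Lemma F.3.** *If $B_1,B_2\succeq(\lambda/2)I$, then*
$$
\mathrm{KL}\big(N(a_1,B_1)\,\|\,N(a_2,B_2)\big)\le|a_1-a_2|^2/\lambda+2\|B_1-B_2\|_F^2/\lambda^2 .
$$

*Proof.* Use the explicit formula for the relative entropy. Apply $x-1-\log x\le x-2+1/x$ to the eigenvalues of $B_2^{-1}B_1$. The resulting sum equals $\operatorname{tr}\{B_2^{-1}(B_1-B_2)B_1^{-1}(B_1-B_2)\}$, which is at most $4\|B_1-B_2\|_F^2/\lambda^2$. $\square$

**Lemma F.4** (de Boor, 2001). *Fix $r\ge4$. Let $b_1,\dots,b_K$ be the B-splines of order $r$ on a uniform grid in $[-\kappa-1,\kappa+1]$. At most $r$ of them are nonzero at any point, $\sup|b_k^{(l)}|=O(K^l)$ for $l\le2$, and $\int(\sum_ka_kb_k)^2\ge c|a|^2/K$. For large $K$, any function supported in $[-\kappa,\kappa]$ with $r$ bounded derivatives is within $O(K^{-r})$, in the supremum norm, of a combination of the $b_k$ with bounded coefficients. The constants depend only on $r$, $\kappa$ and the derivative bounds.*
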